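# A Short Proof of the Facet Theorem for the Edge Capacity Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel, Koster, van de Leensel and Savelsbergh proved that the non-trivial facets of the edge capacity polytope are facets of the path formulation of the non-bifurcated network loading problem, provided that every commodity has two node-disjoint paths. We give a short proof of this theorem that treats undirected and directed capacities together. It uses no dimension formula, no construction of affinely independent solutions, and no lifting.

The same authors state the theorem for the flow formulation as well. We show that this version fails on a triangle. It becomes true when the edge capacity set is replaced by the projection of the feasible set, which we describe explicitly. In particular, it holds unchanged on 3-edge-connected graphs.

## 1 Introduction

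In the non-bifurcated network loading problem, each commodity is assigned to a single path in a network, and enough units of capacity are bought on every edge to carry the resulting traffic. Keeping only the variables and constraints of one edge gives a relaxation whose convex hull is called the edge capacity polytope. Inequalities for it were found by Brockmüller et al. [2], Atamtürk and Rajan [1], and Van Hoesel et al. [5]. For later work on separation and on related relaxations, see Chen et al. [3] and Greening et al. [4].

The central structural result of [5] is that this relaxation loses no strength: its non-trivial facets are facets of the whole problem. The result is proved for the undirected path formulation (Theorem 3.1 of [5]). The directed path formulation and the two flow formulations (Theorems 3.2–3.4 of [5]) are treated by analogy. The proof computes the dimension of the network loading polytope, restricts the polytope to a smaller set of paths, and constructs affinely independent solutions there. It then restores the omitted variables by sequential lifting. We know of no other proof. Raack et al. [7] give a related theorem for cut relaxations of bifurcated problems.

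Our proof works with the equations of the face instead of its dimension. Such an equation cannot distinguish between two paths of a commodity that both avoid the edge. It is therefore an equation in the variables of the edge alone, and the hypothesis applies to it directly. Testing a facet through its equations is a standard method (see Nemhauser and Wolsey [6]). The two operations that we apply to solutions, adding capacity and exchanging a path, already occur in [5]. Our observation is that nothing else is needed.

Section 2 defines the models. In Section 3.1 we prove Theorems 3.1 and 3.2 of [5] in full. Theorems 3.3 and 3.4 of [5] are false as stated, and Section 3.2 contains a counterexample and a corrected theorem. All references to [5] concern the ZIB report; we have not compared it with the journal version.

## 2 Network Loading Models and Edge Sets

Let $G=(V,E)$ be a connected graph. Each edge $\{u,v\}$ gives two arcs $(u,v)$ and $(v,u)$, and has a variable $x_{uv}\in\mathbb{Z}_0^+$ that counts capacity units of size $\lambda>0$. Each commodity $q\in Q$ has a source $s^q$, a sink $t^q\ne s^q$, and a demand $d^q\in\mathbb{Z}_0^+$. As in [5], we assume throughout that $s^q$ and $t^q$ are joined by two distinct, internally node-disjoint paths.

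Let $P^q$ be the set of simple paths from $s^q$ to $t^q$. The *path models* have binary routing variables $z^q_p$, $p\in P^q$, subject to

$$\sum_{p\in P^q} z^q_p=1 \qquad \forall q\in Q. \tag{1}$$

The *flow models* have a binary routing variable $f^q_{uv}$ for each commodity and arc, subject to

$$\sum_{v} f^q_{uv}-\sum_v f^q_{vu}=\begin{cases}1&\text{if } u=s^q\\-1&\text{if } u=t^q\\0&\text{otherwise}\end{cases}\qquad \forall q\in Q,\ \forall u\in V. \tag{2}$$

The load $L_{uv}$ of an arc is $\sum_q d^q\sum_{p\in P^q:\,(u,v)\in p}z^q_p$ in the path models and $\sum_q d^qf^q_{uv}$ in the flow models. On all edges we impose either the *undirected* capacity constraint

$$\lambda x_{uv}\ge L_{uv}+L_{vu}, \tag{3}$$

or the *directed* capacity constraints

$$\lambda x_{uv}\ge L_{uv},\qquad \lambda x_{uv}\ge L_{vu}. \tag{4}$$

We write $N$ for the set of feasible solutions.

Fix an edge $e=\{i,j\}$. Let $P^q_e$ consist of the paths in $P^q$ that use $e$, and call the other paths in $P^q$ *detours*. By our assumption, every commodity has a detour. The *local* variables are $x_e$ together with the $z^q_p$, $p\in P^q_e$, or the $f^q_{ij},f^q_{ji}$. Let $\pi$ be the projection onto these variables. We regard a function of the local variables also as a function of all variables.

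The *edge set* $Z$ consists of the local vectors, with $x_e\in\mathbb{Z}_0^+$ and binary routing variables, that satisfy the capacity constraints of $e$ and, in the path models,

$$\sum_{p\in P^q_e}z^q_p\le 1\qquad\forall q\in Q. \tag{5}$$

In the notation of [5], the four pairs $(N,Z)$ are as follows.

| | undirected (3) | directed (4) |
|---|---|---|
| paths (1) | $(UNPM,\ X^{UP}_{ij})$ | $(DNPM,\ Y^{DP}_{ij})$ |
| flows (2) | $(UNFM,\ X^{UF}_{ij})$ | $(DNFM,\ Y^{DF}_{ij})$ |

A facet defining inequality is *trivial* if it contains no capacity variable. This is a property of the facet, since it says that the facet is closed under increasing capacities. In $Z$, the routing variables range over all vertices of a cube or of a product of simplices. Hence every trivial facet of $conv(Z)$ is given by a bound on a routing variable or by (5), in agreement with the use of the term in the proofs of [5].

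Let $S$ be a set whose convex hull is a polyhedron, and let $g$ be an affine function that is nonnegative on $S$. Write $S_g=\{w\in S: g(w)=0\}$, and suppose that $\emptyset\ne S_g\ne S$. Then $g\ge0$ defines a facet of $conv(S)$ if and only if

> **(F)** every affine function that vanishes on $S_g$ agrees on $S$ with a scalar multiple of $g$.

Indeed, (F) says that the affine hull of $S_g$ has codimension one in that of $S$ (cf. [6, Chapter I.4]).

## 3 From Facets of the Edge Capacity Polytope to Facets of Network Loading Problems

### 3.1 Path Formulation

**Theorem 3.1** *(Van Hoesel et al. [5]) Let $(N,Z)$ be $(UNPM,X^{UP}_{ij})$ or $(DNPM,Y^{DP}_{ij})$. If $g\ge0$ defines a non-trivial facet of $conv(Z)$, then it defines a non-trivial facet of $conv(N)$.*

**Proof.** Every point of $Z$ extends to a point of $N$: send each commodity that has no path yet along a detour, and make the capacities of the other edges large. So $\pi(N)=Z$. Thus $g\ge 0$ is valid for $N$, $\pi(N_g)=Z_g$, and $\emptyset\neq N_g\ne N$.

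Let $h$ be an affine function that vanishes on $N_g$. Adding capacity on an edge other than $e$ keeps a solution in $N_g$, so $h$ contains no capacity variable other than $x_e$.

Fix $q\in Q$. As the facet is non-trivial, it is not contained in the proper face defined by (5). Hence some solution in $N_g$ sends $q$ along a detour. We may exchange this detour for any other, adding capacity outside $e$ as needed, and the solution stays in $N_g$. So all detours of $q$ have the same coefficient $\beta^q$ in $h$.

It follows that

$$h'=h-\sum_{q\in Q}\beta^q\Big(\sum_{p\in P^q}z^q_p-1\Big)$$

contains only local variables. By (1) it agrees with $h$ on $N$, so it vanishes on $\pi(N_g)=Z_g$. Now (F) for $Z$ gives $h'=\alpha g$ on $Z$ for some scalar $\alpha$, and therefore $h=\alpha g$ on $N$. This is (F) for $N$. The facet is non-trivial because $g$ contains $x_e$. ■

### 3.2 Flow Formulation

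In the flow models, a point of $Z$ need not extend to a point of $N$. This is why Theorems 3.3 and 3.4 of [5] can fail.

**Example 3.1** Let $G$ be the triangle on $\{i,j,k\}$, let $\lambda=2$, and take one commodity of demand 1 from $i$ to $j$. The commodity has two node-disjoint paths, as required. For both flow models,

$$Z=\{(x_e,f_{ij},f_{ji})\in\mathbb{Z}_0^+\times\{0,1\}^2:\ x_e\ge f_{ij},\ x_e\ge f_{ji}\}.$$

The function $g=x_e-f_{ji}$ vanishes at $(0,0,0)$, $(1,0,1)$ and $(1,1,1)$, but not at $(1,0,0)$. So $g\ge0$ defines a non-trivial facet of $conv(Z)$.

On $N$, equation (2) at node $i$ gives $f_{ij}-f_{ji}=1-f_{ik}+f_{ki}\ge0$. Hence $x_e\ge f_{ij}\ge f_{ji}$, and $f_{ij}-f_{ji}$ vanishes on $N_g$. This function is not a multiple of $g$ on $N$, since for the direct routing it equals 1 whatever the value of $x_e\geq 1$. By (F), $g\ge0$ does not define a facet of $conv(N)$.

We repair the statement by using $\pi(N)$ in place of $Z$. Three classical facts are needed (see Schrijver [8]).

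- *Menger's theorem.* A graph has two edge-disjoint $s$–$t$ paths if and only if every cut separating $s$ from $t$ has at least two edges.
- *Gale's theorem.* Let $b\in\mathbb{Z}^V$ have sum zero. A digraph on $V$ has a 0–1 flow with net outflows $b$ if and only if, for all $U\subseteq V$, at least $b(U)=\sum_{u\in U}b_u$ arcs leave $U$.
- *Integrality.* For such $b$, every flow $0\le y\le 1$ with net outflows $b$ is a convex combination of 0–1 flows with net outflows $b$.

Let $H=G-e$, let $B$ be the set of arcs of $H$, and put $\varphi^q=f^q_{ij}-f^q_{ji}$. We write $\chi$ for incidence vectors.

**Proposition 3.1** *Let $N$ be $UNFM$ or $DNFM$, with edge set $Z$. If $e$ is a bridge, then $\pi(N)$ consists of the points of $Z$ with $\varphi^q=0$ for all $q$. Otherwise, it consists of the points of $Z$ that satisfy, for all $q$,*

*(i). $\varphi^q\ge0$ if a cut of two edges separates $\{s^q,i\}$ from $\{t^q,j\}$,*

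*(ii). $\varphi^q\le0$ if a cut of two edges separates $\{s^q,j\}$ from $\{t^q,i\}$.*

**Proof.** The capacities outside $e$ may be taken large. So a point of $Z$ extends to $N$ if and only if, for each $q$, there is a 0–1 flow on $B$ with net outflows

$$b=\chi^{s^q}-\chi^{t^q}-\varphi^q(\chi^i-\chi^j).$$

If $\varphi^q=0$, a detour is such a flow. A bridge does not separate $s^q$ from $t^q$, so if $e$ is a bridge then (2) forces $\varphi^q=0$.

Otherwise $H$ is connected. Since $b(U)\le2$, Gale's condition fails exactly when some $U$ has $b(U)=2$ and only one edge of $H$ leaves $U$. For $\varphi^q=-1$ this describes the cut in (i), and for $\varphi^q=1$ the cut in (ii). ■

The next proof follows that of Theorem 3.1. Node potentials take the place of the numbers $\beta^q$; they are also used in the dimension computation of [5, Proposition 3.4].

**Theorem 3.2** *Let $N$ be $UNFM$ or $DNFM$, and let $W=\pi(N)$. An inequality $g\ge0$ in the local variables defines a non-trivial facet of $conv(N)$ if and only if it defines a non-trivial facet of $conv(W)$.*

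**Proof.** The inequality is valid for $N$ if and only if it is valid for $W$, and $\pi(N_g)=W_g$. Condition (F) for $W$ is the special case of (F) for $N$ in which the function contains only local variables. This proves necessity.

Conversely, let $g\ge0$ define a non-trivial facet of $conv(W)$. Since $g$ contains $x_e$, which can always be increased, (F) implies:

> $(*)$ an affine function of the local flow variables that vanishes on $N_g$ vanishes on $N$.

Let $h$ be an affine function that vanishes on $N_g$. As before, it contains no capacity variable other than $x_e$. Fix a commodity, omit the index $q$, and let $\beta\in\mathbb{R}^B$ be the coefficients in $h$ of its non-local flow variables. We claim that there is a vector $\mu\in\mathbb{R}^V$ with

$$\beta_{uv}=\mu_u-\mu_v\qquad\forall (u,v)\in B. \tag{6}$$

Let $F_k$ be the set of 0–1 vectors on $B$ that satisfy (2) when $\varphi=k$. If a solution in $N_g$ has $\varphi=k$, we may replace its flow on $B$ by any $y\in F_k$, adding capacity outside $e$ as needed. In that case $\beta^Ty$ has a constant value $\gamma_k$ on $F_k$.

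The function $f_{ij}+f_{ji}-1$ is nonzero when the commodity takes a detour. By $(*)$, some solution in $N_g$ has $f_{ij}=f_{ji}$, so $\gamma_0$ is defined. We now choose an arc set $D\supseteq B$ that contains two edge-disjoint $s$–$t$ paths $p_1,p_2$.

- If $H$ contains two such paths, let $D=B$.
- Otherwise, by Menger's theorem, $e$ lies in an $s$–$t$ cut of $G$ with two edges, say with $i$ on the side of $s$. The net flow across this cut is 1, so $\varphi\ge0$ on $N$. Take two edge-disjoint simple $s$–$t$ paths in $G$. One uses $(i,j)$ and the other avoids $e$. Thus $\varphi$ does not vanish on $N$, and by $(*)$ the value $\gamma_1$ is defined. Let $D=B\cup\{(i,j)\}$, and extend $\beta$ by setting $\beta_{ij}=\gamma_0-\gamma_1$.

In both cases, $\beta^Ty=\gamma_0$ for all 0–1 flows $y$ of value one from $s$ to $t$ in $D$. By integrality, this remains true for fractional flows $0\le y\le1$ of value one. The flow

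$$y^*=\tfrac12(\chi^{p_1}+\chi^{p_2})+\tfrac14\chi^{B}$$

has value one and lies strictly between 0 and 1 on every arc of $D$. We can therefore add to it a small multiple of any vector in the kernel of the node-arc incidence matrix of $D$. So $\beta$ is orthogonal to this kernel and lies in the row space, which proves (6).

For each commodity, subtract from $h$ the combination of its equations (2) with multipliers $\mu$. By (6), the resulting function contains only local variables, and it agrees with $h$ on $N$. It vanishes on $W_g$, so it equals $\alpha g$ on $W$ for some scalar $\alpha$. Hence $h=\alpha g$ on $N$, which is (F) for $N$. ■

**Corollary 3.1** *Let $(N,Z)$ be $(UNFM,X^{UF}_{ij})$ or $(DNFM,Y^{DF}_{ij})$. Suppose that $e$ is not a bridge and lies in no cut of two edges that separates the source of a commodity from its sink. Then every non-trivial facet defining inequality for $conv(Z)$ defines a non-trivial facet of $conv(N)$. In particular, this holds for every edge of a 3-edge-connected graph.*

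**Proof.** Proposition 3.1 gives $\pi(N)=Z$, and Theorem 3.2 applies. ■

## 4 Concluding Remarks

The proof of Theorem 3.1 uses only one property of the path sets: every commodity has a detour. It therefore also applies when each $P^q$ is a prescribed list of paths, at least one of which avoids $e$.

The correction for the flow formulation does not affect the computational study in [5]. The network loading instances used there are complete graphs on at least four nodes, and these are covered by Corollary 3.1.
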